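# Sharp Bounds on the Relative Efficiency of Ranges and Returns for Driftless Diffusion Models

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how much can be gained, and how much can be lost, by using high–low ranges instead of returns in volatility inference. The model is a driftless diffusion whose volatility is independent of the driving Brownian motion and may change arbitrarily between sampling intervals. For testing between two laws of i.i.d. interval volatilities, replacing $n$ ranges takes $n^2(\log n)^{1+o(1)}$ returns in the worst case. Replacing $n$ returns takes $n^2(\log n)^{\Theta-2+o(1)}$ ranges in the worst case, where $\Theta$ is the supremum of the real parts of the zeros of the Riemann zeta function. The exponent $\Theta-2$ equals $-3/2$ exactly when the Riemann hypothesis holds. For deterministic volatility, the same exponent governs the minimax risk of estimating a small local tail probability from ranges.

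## 1. Introduction

The difference between the highest and lowest price in an interval is a standard measure of volatility. It depends on the whole path, and it is commonly regarded as more informative than the return (see [1–4]).

Let the logarithmic price follow

$$X_t=X_0+\int_0^t\beta_u\,dW_u,\tag{1}$$

where $W$ is a standard Brownian motion. On the grid $t_i=i\delta$, the normalized ranges and absolute returns are

$$r_i=\delta^{-1/2}\sup_{t_{i-1}\le s,t\le t_i}(X_t-X_s),\qquad z_i=\delta^{-1/2}|X_{t_i}-X_{t_{i-1}}|.\tag{2}$$

Kristensen [5] estimated the spot variance by kernel smoothing of squared returns. Cai [1] first averaged $m$ neighbouring squared ranges and then applied a kernel. With suitable weights, the two estimators are

$$\sum_iw_iz_i^2\qquad\text{and}\qquad\frac1{4\log2}\sum_iw_ir_i^2.\tag{3}$$

For constant $\beta$, their variances are $2$ and about $0.407$ times $\beta^4\sum w_i^2$. Cai concluded that ranges preserve the information in the sample and that the range-based estimator is preferable. Efficiency theory has also been developed for open, high, low and close prices. Meilijson [6] computed a Cramér–Rao bound, and Bollerslev, Li and Li [7] derived optimal spot estimators. These comparisons concern locally constant volatility and give gains by constant factors.

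In this paper we ask how far the comparison extends when volatility is unrestricted. Suppose the interval volatilities are i.i.d. with law $G_0$ or $G_1$, independently of $W$. Let $n_R$ be the least number of ranges with which the two laws can be tested with error probabilities summing to at most $1/2$. Define $n_Z$ in the same way for returns. Taking suprema over pairs of laws on $(0,\infty)$, put

$$\mathcal N_Z(n)=\sup\{n_Z:n_R\le n\},\qquad \mathcal N_R(n)=\sup\{n_R:n_Z\le n\}.\tag{4}$$

If ranges were always at least as informative as returns, we would have $\mathcal N_R(n)\le n$. We prove that

$$\mathcal N_Z(n)=n^2(\log n)^{1+o(1)},\qquad \mathcal N_R(n)=n^2(\log n)^{\Theta-2+o(1)},\tag{5}$$

where $\Theta=\sup\{\operatorname{Re}\rho:\zeta(\rho)=0\}\in[1/2,1]$. Neither statement assumes an unproved hypothesis. We also find the range-based minimax risk for a small local tail probability, up to a factor of the same $(\log)^{o(1)}$ type. Finally, when volatility is constant on disjoint blocks of fixed length, block averages of squared ranges still suffer a loss that is quadratic up to logarithms.

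The zeta function appears in Parkinson's moment formula [2], and its connections with Brownian motion are surveyed in [8]. Jacobsen et al. [9, Theorem 2.1] showed that a zero of a Mellin transform hides a log-periodic perturbation of a power law. Our example in Theorem 2 starts from their idea. Our estimator follows the Mellin inversion strategy used by Belomestny and Goldenshluger [10]. Convolution criteria for the Riemann hypothesis go back to Salem [11], and [12] constructs a statistical experiment from the logistic density in which zeta zeros enter the limiting estimation error. To our knowledge, neither rate in (5) was previously known.

## 2. Range-Based Double Smoothing Estimation of Return Functionals

Define $\sigma_i^2=\delta^{-1}\int_{t_{i-1}}^{t_i}\beta_u^2\,du$. Condition C1 below holds throughout, and the other two are used where stated.

**C1.** The process $\beta$ is positive, continuous and independent of $W$.

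**C2.** The weights $w_i\ge0$ sum to one, at most $N$ of them are nonzero, and $w_i\le K/N$ for a fixed constant $K$.

**C3.** The $\sigma_i$ are i.i.d.

Let $R$ be the range of $W$ on $[0,1]$ and let $Z=|W_1|$. By a time change, $(r_i,z_i)=\sigma_i(R_i,Z_i)$, where the pairs $(R_i,Z_i)$ are i.i.d. copies of $(R,Z)$, independent of $\beta$. The signs of the returns carry no information.

**Remark 1.** Every positive sequence $(\sigma_i)$ arises from a smooth positive $\beta$. We impose no uniform modulus of continuity. Our examples depend on the sample size, and their volatility can change by large factors between neighbouring intervals. They do not contradict the usual comparison for a fixed positive continuous $\beta$ as $\delta\to0$.

**Remark 2.** For a nonnegative kernel of bandwidth $h$ and $m=O(h/\delta)$, the normalized weights of [1] satisfy C2 with $N\asymp h/\delta$. Since $\sum w_i^2\ge1/N$, that estimator has standard deviation of order $\sqrt{\delta/h}$ for constant $\beta$. The additional gain of $\sqrt m$ stated in [1, Theorem 2] results from omitting the covariances between overlapping windows. We do not use that theorem.

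Let $\varphi$ be the standard normal density. Feller's density of $R$ [13] and its Poisson transform are

$$p(r)=8\sum_{k\ge1}(-1)^{k-1}k^2\varphi(kr)=\frac8{r^3}\sum_{k\text{ odd}}\Big(\frac{k^2\pi^2}{r^2}-1\Big)e^{-k^2\pi^2/(2r^2)}.\tag{6}$$

Sums over odd $k$ run over positive integers. The first series alternates with decreasing terms for $r\ge1$, and the second has positive terms for $r\le1$. Hence

$$p(r)\asymp e^{-r^2/2}\quad(r\ge1),\qquad p(r)\asymp r^{-5}e^{-\pi^2/(2r^2)}\quad(r\le1).\tag{7}$$

Termwise integration and analytic continuation give, for $\operatorname{Re}s>-1$,

$$\kappa(s):=EZ^s=\frac{2^{s/2}}{\sqrt\pi}\Gamma\Big(\frac{s+1}2\Big),\qquad \lambda(s):=ER^s=4(1-2^{2-s})\zeta(s-1)\kappa(s).\tag{8}$$

Put $M=\kappa/\lambda$. The functional equation of $\zeta$ yields

$$1/M(s)=8\pi^{s-2}\,\Gamma(2-s)\cos(\pi s/2)\,(1-2^{s-2})\,\zeta(2-s).\tag{9}$$

Thus $M$ is analytic for $-1<\operatorname{Re}s<2-\Theta$. Every nontrivial zero $\rho$ of $\zeta$ gives a zero $2-\rho$ of $\lambda$, whereas $\kappa$ has no zeros.

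For densities $f_0,f_1$, write $H^2=\int(\sqrt{f_1}-\sqrt{f_0})^2$. Let $n^*$ be the sample size needed to test them with errors summing to at most $1/2$. The standard Hellinger inequalities [14, Chapter 2] give

$$\frac12\int\frac{(f_1-f_0)^2}{f_0+f_1}\le H^2\le\int\frac{(f_1-f_0)^2}{f_0+f_1},\qquad \frac1{4H^2}\le n^*\le\frac4{H^2}.\tag{10}$$

Given two laws of $\sigma$, we write $H_R$ and $H_Z$ for the resulting distances between the laws of $\sigma R$ and of $\sigma Z$. The constant $C$ may change from line to line.

With $\mu$ denoting the Möbius function, define

$$J(u)=\frac1{4u^2}\sum_{k\text{ odd}}\frac{\mu(k)}k\Big(1-\cos\frac{\pi u}k\Big),\qquad \mathcal Tv(r)=\int_0^\infty v(ru)J(u)\,du.\tag{11}$$

For bounded $v$, our counterpart of the return-based estimator $\sum w_iv(z_i)$ is

$$\sum_iw_i\,\mathcal Tv(r_i).\tag{12}$$

It smooths first in scale and then in time.

## 3. The Minimax Risk and the Relative Sample Sizes

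**Theorem 1.** *Let $0<c<2-\Theta$, let $v$ be measurable with $|v|\le1$, and let $\sigma>0$ be independent of $(R,Z)$. Then $E\,\mathcal Tv(\sigma R)=Ev(\sigma Z)$. If $Ev(\sigma Z)^2\le q$ with $0<q\le1$, then*

$$E\,[\mathcal Tv(\sigma R)]^2\le C\ell(q)^{-c},\qquad \ell(q):=\log(e/q),\tag{13}$$

*where $C$ depends only on $c$.*

*Proof.* For $|\operatorname{Re}s|<1$,

$$\int_0^\infty u^{s-2}(1-\cos u)\,du=\frac{\pi}{2\Gamma(2-s)\cos(\pi s/2)},\qquad \sum_{k\text{ odd}}\mu(k)k^{s-2}=\frac1{(1-2^{s-2})\zeta(2-s)}.$$

Termwise integration shows that $J$ is integrable and that $\int u^{it}J(u)\,du=M(it)$. By Fourier uniqueness, the multiplicative convolution of $J$ and $p$ is the density of $Z$. This proves the first assertion.

We next show that $M$ is bounded on $-1/2\le\operatorname{Re}s\le c$. With $t=\operatorname{Im}s$ large in modulus, Stirling's formula gives $|\Gamma(2-s)\cos(\pi s/2)|\asymp|t|^{3/2-\operatorname{Re}s}$. Since $c<3/2$, it suffices to prove $|\zeta(2-s)|^{-1}\le|t|^{o(1)}$.

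We use Littlewood's argument [15, Section 14.2]. On the open disc with centre $3-it$ and radius $3-\Theta$, the function $\log\zeta$ is analytic with real part at most $C\log|t|$. By the Borel–Carathéodory theorem, it is $O(\log|t|)$ on each smaller concentric disc. It is $O(1)$ on the disc of radius one. The three circles theorem makes it $o(\log|t|)$ on the disc of radius $1+c$, as required.

For $v\in C_c^\infty(0,\infty)$, put $v^*(s)=\int v(r)r^{-s-1}dr$. Mellin inversion gives

$$\mathcal Tv(r)=\frac1{2\pi i}\int_{\operatorname{Re}s=0}r^sM(s)v^*(s)\,ds.$$

Shifting the contour and applying Plancherel's theorem, we obtain

$$\int_0^\infty[\mathcal Tv(r)]^2r^{-2b-1}dr\le C\int_0^\infty v(r)^2r^{-2b-1}dr,\qquad b\in\{-1/2,c\}.\tag{14}$$

This extends to bounded measurable $v$ by bounded approximation and Fatou's lemma.

Suppose first that $\sigma$ is constant. Since $\mathcal T$ commutes with dilations, we may take $\sigma=1$. Split $v$ at $u=\ell(q)^{1/2}$. By (7), $p(r)\le Cr^{-2b-1}$ for both values of $b$, so

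$$E[\mathcal Tv(R)]^2\le C\int_0^uv(r)^2dr+C\int_u^\infty r^{-2c-1}dr\le\frac{Cq}{\varphi(u)}+Cu^{-2c}.$$

Since $q/\varphi(u)\le C\sqrt q$, this proves (13) for constant $\sigma$.

For random $\sigma$, we have $E[v(\sigma Z)^2\mid\sigma]\le\sqrt q$ outside an event of probability at most $\sqrt q$. The result follows because $\mathcal Tv$ is uniformly bounded and $\ell(\sqrt q)\ge\ell(q)/2$. $\square$

The next theorem constructs rare volatility bursts that returns detect much more easily than ranges.

**Theorem 2.** *Fix $m\ge1$ and let $S=(R_1^2+\dots+R_m^2)^{1/2}$. Suppose $ES^s=0$ for some $s=a+i\gamma$ with $a>0$. There is a constant $C$ with the following property. Whenever $0<\theta\le q\le1/C$, there exist $x>0$ and compactly supported laws $G_\pm$ on $[1,\infty)$ such that $P_\pm=P_{G_\pm}(\sigma Z>x)$ satisfy*

$$P_+-P_-\ge\theta/C,\qquad P_\pm\le q^2+C\theta,\qquad H_S^2\le C\theta^2\ell(q)^a.\tag{15}$$

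*Here $H_S$ is the Hellinger distance between the two laws of $\sigma S$.*

*Proof.* Necessarily $\gamma\ne0$. Choose $x$ between $2\ell(q)^{1/2}$ and $2e^{2\pi/|\gamma|}\ell(q)^{1/2}$ such that $x^{-i\gamma}\kappa(s)=i|\kappa(s)|$. Put

$$\epsilon=\theta x^a,\qquad b(y)=\frac{\operatorname{Im}(sy^{-s})}{|s|\,y},$$

so that $|b(y)|\le y^{-a-1}$. Choose $Y\ge\max(x^2,\epsilon^{-1/a})$ with $\gamma\log Y\in\pi\mathbb Z$. Then $\int_1^Yb=0$.

Let $b_\pm$ be the positive and negative parts of $b$. Give $G_\pm$ the density $\epsilon b_\pm$ on $(1,Y]$, and put the remaining mass at $1$. The two atoms have equal mass, which is at least $1/2$ for small $q$.

The density of $S$ is $p_m(r)=r^{m-1}\int\prod_jp(r\omega_j)\,d\omega$, where the integral is over the positive part of the unit sphere. By (7), and because $r^{-5}e^{-\pi^2/(2r^2)}$ increases on $(0,1]$,

$$p_m(r)\asymp r^{m-1}e^{-r^2/2}\quad(r\ge1),\qquad p_m(ru)\le Cp_m(r)\quad(r,u\le1).\tag{16}$$

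Let $D(r)=\int_1^\infty b(y)p_m(r/y)\,dy/y$. Since $ES^s=0$,

$$|D(r)|\le\Big|\int_0^1u^sp_m(ru)\,du\Big|=\Big|\int_1^\infty u^sp_m(ru)\,du\Big|.$$

Use the first integral for $r\le1$ and the second for $r\ge1$. In both cases, (16) gives $|D(r)|\le Cp_m(r)$.

The densities $f_\pm$ of $\sigma S$ satisfy $f_++f_-\ge p_m$ and $f_+-f_-=\epsilon(D-D_Y)$. Here $D_Y$ is the contribution of $y>Y$ to $D$, so $\int|D_Y|\le\epsilon/a$. The ratio $(f_+-f_-)^2/(f_++f_-)$ is at most $4\epsilon^2D^2/p_m$ where $|D_Y|\le|D|$, and at most $2\epsilon|D_Y|$ elsewhere. Thus $H_S^2\le C\epsilon^2$, which is the third bound.

For returns, Fubini's theorem gives

$$\int_0^\infty b(y)P(yZ>x)\,dy=\frac{\operatorname{Im}(x^{-s}\kappa(s))}{|s|}=\frac{|\kappa(s)|}{|s|}x^{-a}.$$

The parts $y<1$ and $y>Y$ contribute $O(e^{-x^2/2})$ and $O(x^{-2a})$. This proves the first bound for small $q$. Finally,

$$P_\pm\le e^{-x^2/2}+\epsilon x^{-a}\kappa(a)/a\le q^2+C\theta.\qquad\square$$

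**Theorem 3.** *Assume C2 and fix $x>0$. For deterministic $\beta$, let $\Pi=\sum_iw_iP(z_i>x)$. Let $\mathcal R$ be the minimax mean squared error for estimating $\Pi$ from the ranges, over all deterministic $\beta$ with $\Pi\le q$. Let $0<c<2-\Theta$, and let $a=2-\operatorname{Re}\rho$ for a nontrivial zero $\rho$ of $\zeta$. There is $C=C(c,\rho,K)$ such that, for $q\le1/C$ and $Nq\ge C$,*

$$\frac1C\min\Big\{q^2,\frac1{N\ell(q)^a}\Big\}\le\mathcal R\le C\min\Big\{q^2,\frac1{N\ell(q)^c}\Big\}.\tag{17}$$

*Proof.* The estimator $0$ has risk at most $q^2$. The estimator (12) with $v=1_{(x,\infty)}$ is unbiased, with variance at most $(K/N)\sum w_iE[\mathcal Tv(r_i)]^2$. Apply Theorem 1 to a variable equal to $\sigma_i$ with probability $w_i$. This proves the upper bound.

For the lower bound, use Theorem 2 with $m=1$, $s=2-\rho$ and

$$\theta=c_0\min\{q,(N\ell(q)^a)^{-1/2}\}.$$

Rescale $G_\pm$ so that the threshold is the given $x$. Define two priors by drawing the $\sigma_i$ with $w_i>0$ independently from $G_\pm$ and fixing the others. For sufficiently small $c_0$ and $q$, we have $P_\pm\le q/2$. Moreover, the two marginal laws of the ranges have total variation distance at most $\sqrt N H_R\le1/2$.

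Put $\Delta=P_+-P_-$. Under the respective priors, $\Pi$ has mean $P_\pm$ and variance at most $Kq/N$. Chebyshev's inequality gives

$$P(|\Pi-P_\pm|>\Delta/4)\le C\max\{(Nq)^{-1},q\ell(q)^a\}\le1/8,$$

provided $q$ is small and $Nq$ is large. Outside this event, $\Pi\le q$.

By the total variation bound, any estimator $\hat\Pi$ satisfies $|\hat\Pi-P_\pm|\ge\Delta/2$ with probability at least $1/4$ under one of the priors. Under that prior, with probability at least $1/8$, both $\Pi\le q$ and $|\hat\Pi-\Pi|\ge\Delta/4$. Therefore $\mathcal R\ge\Delta^2/128$. $\square$

**Remark 3.** Both $a$ and $c$ can be taken arbitrarily close to $2-\Theta$. The return-based estimator $\sum w_i1_{\{z_i>x\}}$ has risk at most $Kq/N$. Thus a root mean squared error equal to a sufficiently small fixed fraction of $q$ needs only $O(1/q)$ returns, but $q^{-2+o(1)}$ ranges.

**Theorem 4.** *Under C3, $\mathcal N_R(n)=n^2(\log n)^{\Theta-2+o(1)}$. In particular, the Riemann hypothesis is equivalent to $\mathcal N_R(n)=n^2(\log n)^{-3/2+o(1)}$.*

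*Proof.* Suppose $n_Z\le n$. Let $g_0,g_1$ be the densities of $\sigma Z$, and let $f_0,f_1$ be those of $\sigma R$. Put $v=(g_1-g_0)/(g_1+g_0)$ and $q=Ev(\sigma Z)^2$, where $\sigma$ has law $(G_0+G_1)/2$. By (10), $q\ge1/(8n)$. For $0<c<2-\Theta$, Theorem 1 and the Cauchy–Schwarz inequality give

$$2q=\int v\,(g_1-g_0)=\int\mathcal Tv\,(f_1-f_0)\le2H_R\big(E[\mathcal Tv(\sigma R)]^2\big)^{1/2}\le CH_R\,\ell(q)^{-c/2}.$$

The function $q^2\ell(q)^c$ increases on $(0,1]$. Hence $n_R\le Cn^2(\log n)^{-c}$ for $n\ge2$.

Conversely, apply Theorem 2 with $m=1$, $s=2-\rho$ and $\theta=q$. Then

$$H_Z^2\ge(\sqrt{P_+}-\sqrt{P_-})^2\ge q/C_1$$

for a constant $C_1$. Taking $q=4C_1/n$ gives $n_Z\le n$ and $n_R\ge C^{-1}n^2(\log n)^{\operatorname{Re}\rho-2}$. Since $c$ and $\rho$ are arbitrary, the theorem follows. $\square$

We now determine the largest possible advantage of ranges.

**Theorem 5.** *Under C3, for all large $n$,*

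$$C^{-1}n^2\log n\le\mathcal N_Z(n)\le n^2(\log n)^{1+o(1)}.$$

*Proof of the lower bound.* We specify laws of $\tau=\sigma^2$. For large $A$, put $\epsilon=e^{-2A^2}$ and

$$b(\tau)=\frac{\cos(\tau^2)}{(1+\tau)^4}\exp\Big(A\tau-\frac{\tau^4}{12A^2}\Big),\qquad B(\xi)=\int_0^\infty b(\tau)e^{-\xi\tau}d\tau.$$

The exponent in $b$ is at most $2A^2$, so $\epsilon\int|b|\le1/3$. We claim that

$$|B(\xi)|+|B'(\xi)|\le\frac C{1+|\xi-A|},\qquad\xi\ge0.\tag{18}$$

This is immediate for $\xi\ge A$. For $\xi\le A$, write $\cos(\tau^2)=\operatorname{Re}e^{i\tau^2}$ and move the contour to $0\to iA\to iA+\infty$.

At $\tau=u+iA$, we have $\operatorname{Re}(i\tau^2)=-2Au$ and $-\operatorname{Re}\tau^4\le6A^3u$. The combined exponential therefore has modulus at most $e^{-Au/2}$, and the horizontal part contributes $O(A^{-4})$. On the vertical part we integrate $e^{i(A-\xi)y}$ against

$$y^k(1+iy)^{-4}e^{-iy^2-y^4/(12A^2)},\qquad k=0,1.$$

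These functions have uniformly bounded supremum, $L^1$ norm and total variation. Integration by parts proves (18).

Let $G_*$ be the law of $A(4+Z^{-2})$, and define

$$G_\pm(d\tau)=\epsilon b_\pm(\tau)\,d\tau+\Big(1-\epsilon\int b_\pm\Big)G_*(d\tau).$$

Then $G_\pm\ge\frac23G_*$ and $G_+-G_-=\epsilon b\,d\tau-\epsilon B(0)G_*$.

Under $G_*$, the signed return is distributed as $\sqrt A$ times the sum of independent $N(0,4)$ and standard Cauchy variables. Its density at $z$ is at least $C^{-1}(\sqrt A+z^2/\sqrt A)^{-1}$. The normal mixture with signed mixing density $b$ has Fourier transform $B(\omega^2/2)$. Plancherel's theorem, the substitution $\xi=\omega^2/2$ and (18) give

$$H_Z^2\le C\epsilon^2\Big[B(0)^2+\int_0^\infty\Big(\sqrt{A/\xi}\,B(\xi)^2+\sqrt{\xi/A}\,B'(\xi)^2\Big)d\xi\Big]\le C\epsilon^2.$$

For ranges, transform an observation $r$ to $\xi=\pi^2/(2r^2)$. By (6), its density given $\tau$ is

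$$\frac8{\pi^2}\sum_{k\text{ odd}}(2k^2\xi\tau^2-\tau)e^{-k^2\xi\tau}.$$

Consider $\xi=A+u$ with $1\le u\le2$. The contribution of $G_*$ is $o(\epsilon)$, because $\tau\ge4A$ under $G_*$. The terms $k\ge3$, integrated against $\epsilon|b|$, contribute $O(\epsilon A^{-2})$. The term $k=1$ shows that both mixture densities are $O(\epsilon A)$. By dominated convergence, their difference is

$$\frac{16\epsilon A}{\pi^2}\Big(\int_0^\infty\frac{\tau^2\cos(\tau^2)}{(1+\tau)^4}e^{-u\tau}d\tau+o(1)\Big),$$

uniformly in $u$. This Laplace transform cannot vanish identically on $[1,2]$. Thus $H_R^2\ge\epsilon A/C_1$ for a constant $C_1$.

Choose $A$ with $4C_1/(\epsilon A)=n$. Then $A^2\asymp\log n$, and (10) gives $n_R\le n$ and $n_Z\ge C^{-1}n^2\log n$.

*Proof of the upper bound.* Fix $0<\nu<1/2$ and two distinct laws of $\sigma$. Since $\kappa$ has no zeros, $H_Z>0$. We may assume that $L=\log(1/H_Z)$ is large, because otherwise $n_Z$ is bounded.

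We work on the logarithmic scale. Let $f$ be the density of $\log R$. Let $Q_0,Q_1$ be the laws of $\log\sigma$, and let $f_0,f_1$ and $g_0,g_1$ now denote the densities of $\log(\sigma R)$ and $\log(\sigma Z)$. Put

$$F=f_1-f_0,\qquad\bar f=f_0+f_1,\qquad U=\tfrac12e^{-|\cdot|}*F.$$

The functions $F$ and $U$ are analytic for $|\operatorname{Im}z|<\pi/4$, and $U-U''=F$. For $j\in\mathbb Z$, define

$$I_j=[j/2,(j+1)/2],\qquad I_j^*=I_{j-1}\cup I_j\cup I_{j+1},$$

$$\omega_j=\int e^{-|j/2-y|}(Q_0+Q_1)(dy),\qquad u_j=\sup_{I_j^*}|U|+H_Z\omega_j.$$

*Step 1: returns control the sum of the $u_j$.* Write $\|k\|_{(r)}=\sum_j\|k\|_{L^r(I_j)}$. The Cauchy–Schwarz inequality, Plancherel's theorem and Fourier inversion give

$$\|k*k_0\|_{(\infty)}\le C\|k\|_{(2)}\|k_0\|_{(2)},$$

$$\|k\|_{(2)}\le C(\|\hat k\|_2+\|\hat k'\|_2),\qquad\|k\|_{(\infty)}\le C(\|\hat k\|_1+\|\hat k''\|_1).$$

The density of $\log Z$ has finite $(\infty)$-norm. Hence, by (10),

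$$\|g_1-g_0\|_{(2)}\le\sqrt2\,\|g_0+g_1\|_{(\infty)}^{1/2}H_Z\le CH_Z.$$

Take a smooth compactly supported $\chi$ equal to one on $[-2,2]$. Then $U=k_1*(g_1-g_0)+k_2*(Q_1-Q_0)$, where

$$\hat k_1(t)=\frac{\chi(t/L)}{(1+t^2)M(it)},\qquad\hat k_2(t)=\frac{(1-\chi(t/L))\lambda(it)}{1+t^2}.$$

For $|\operatorname{Re}s|\le\nu$ and $t=\operatorname{Im}s$, equations (8) and (9) give $|1/M(s)|\le C(1+|t|)^{3/2+\nu}$ and $|\lambda(s)|\le Ce^{-|t|/2}$. Cauchy's estimate gives the same bounds for their derivatives on the imaginary axis. Thus $\|k_1\|_{(2)}\le CL^\nu$ and $\|k_2\|_{(\infty)}\le Ce^{-L}$. Since $\sum\omega_j\le C$, we obtain

$$\sum_ju_j\le CH_ZL^\nu.\tag{19}$$

*Step 2: bounds off the real axis.* For $|y|\le1/4$, the series (6) give

$$|f(x+iy)|\le C\begin{cases}\exp(x-\frac12e^{2x}\cos2y),&x\ge0,\\ \exp(-4x-\frac12\pi^2e^{-2x}\cos2y),&x\le0.\end{cases}$$

By (7) and $\cos2y\ge1-2y^2$, this is at most $Cf(x)^{1-4y^2}e^{-4y^2|x|}$. Hölder's inequality yields

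$$|F(x+iy)|\le C\bar f(x)^{1-4y^2}\omega_j^{4y^2}\le C\omega_j\le Cu_je^L,\qquad x\in I_j^*.\tag{20}$$

Now suppose $x_1+|y|\le x\le x_2-|y|$ and $x_2-x_1\le1/2$. Since $\cos2y\ge e^{-2|y|}$, we can bound $|f(x+iy)|$ by $Cf(x_1)$ when $x\ge1$, and by $Cf(x_2)$ when $x\le-1$. For $|x|\le1$, both $f(x_1)$ and $f(x_2)$ are bounded below. Translating and integrating gives

$$|F(x+iy)|\le C(\bar f(x_1)+\bar f(x_2)).\tag{21}$$

*Step 3: a local estimate.* Let the real point $x$ be within $1/4$ of $I_j$. Suppose $|F|\le Du_j$ on the disc of radius $d\le1/4$ about $x$, where $D\ge3$. We claim that

$$|F(x)|\le Cu_jd^{-2}(\log D)^2.\tag{22}$$

On this disc, variation of constants gives

$$U(x+z)=U(x)\cosh z+U'(x)\sinh z+O(Du_j).$$

Taking $z=d$ bounds $d|U'(x)|$ by $CDu_j$. Thus $|U|\le CDu_j$ on the disc, while $|U|\le u_j$ on its real diameter. In either half-disc, the harmonic measure of the arc at $x+z$ is at most $C|z|/d$. The two-constants theorem therefore gives $|U(x+z)|\le Cu_j$ for $|z|\le d/\log D$. Cauchy's estimate for $U''(x)$ proves (22).

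In particular, (20) and (22) give $|F|\le Cu_jL^2$ at all real points within $1/4$ of $I_j$.

*Step 4: the Hellinger integral.* Let $E_j=\{x\in I_j:\bar f(x)\le u_jL^4\}$. On $I_j\setminus E_j$, we have $F^2/\bar f\le Cu_j$.

Fix $x\in E_j$, and divide the disc $|z|\le1/4$ into its four quadrants. On the boundary of each, Step 3 and (20) give

$$|F(x+z)|\le Cu_jL^4e^{16L|z|^2}.$$

On the first quadrant, $\operatorname{Re}[(e^{-i\pi/4}z)^{2-\nu}]$ is harmonic and comparable to $|z|^{2-\nu}$. Rotated copies serve for the other three. The maximum principle for $\log|F|$ yields

$$|F(x+z)|\le Cu_jL^4\exp(CL|z|^{2-\nu}).$$

Thus $|F|\le Cu_jL^4$ on the disc of radius $d_0=L^{-1/(2-\nu)}$ about $x$.

Put $x_1=\min E_j$ and $x_2=\max E_j$. By (21), the same bound holds on the disc of radius $d(x)=\frac12\min(x-x_1,x_2-x)$. Apply (22) with the larger of the two radii. Since $|F|\le\bar f$,

$$\int_{E_j}\frac{F^2}{\bar f}\le Cu_j(\log L)^2\int_{x_1}^{x_2}\frac{dx}{\max(d_0,d(x))^2}\le\frac{Cu_j(\log L)^2}{d_0}.$$

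Summing over $j$ and using (19), we obtain

$$H_R^2\le CH_ZL^{\nu+1/(2-\nu)}(\log L)^2.$$

If $n_R\le n$, then $H_R^2\ge1/(4n)$. Since $\nu$ is arbitrary, $H_Z\ge n^{-1}(\log n)^{-1/2-o(1)}$, uniformly over the two laws. The result follows from (10). $\square$

Finally, we consider the first smoothing step of [1], applied on disjoint windows.

**Theorem 6.** *Fix $m\ge1$. Suppose $\sigma_i$ is constant on consecutive disjoint blocks of $m$ intervals and is i.i.d. across blocks. There are $a,C>0$, depending on $m$, such that for every large $n$ some pair of volatility laws has the following property. One return from each of $n$ blocks suffices to test the pair with errors summing to at most $1/2$. A test with this accuracy based on the block averages of $r_i^2$ needs at least $C^{-1}n^2(\log n)^{-a}$ blocks.*

*Proof.* By Theorem 2 and the last paragraph of the proof of Theorem 4, it suffices to show that $\Lambda(s)=ES^s$ has a zero with positive real part. By (7), $\Lambda$ is entire.

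As $x\to\infty$, (16) gives $\Lambda(x)\asymp2^{x/2}\Gamma((x+m)/2)$. Laplace's method applied to (7), at $r^2=\pi/u$, gives $Ee^{-u^2R^2/2}\asymp u^{3/2}e^{-\pi u}$ for $u\ge1$. Hence

$$\Lambda(-x)=\frac{2^{1-x/2}}{\Gamma(x/2)}\int_0^\infty u^{x-1}\big(Ee^{-u^2R^2/2}\big)^mdu\asymp\frac{2^{-x/2}\,\Gamma(x+3m/2)}{(m\pi)^x\,\Gamma(x/2)}.$$

By Stirling's formula, there is a real $b$ such that

$$\Psi(s)=e^{bs}\Lambda(-s)/\Lambda(s)\quad\text{satisfies}\quad\Psi(x)\asymp x^{m+1/2}\quad(x\to\infty).\tag{23}$$

Suppose $\Lambda$ has no zero with positive real part. Then $\Psi$ is analytic on the closed right half-plane, since zeros on the imaginary axis cancel by conjugate symmetry. Also, $|\Psi(it)|=1$ for real $t$.

The bound $|\Lambda(s)|\le\Lambda(\operatorname{Re}s)$ shows that $\Lambda$ has order at most one. By the minimum modulus theorem [16, Chapter VIII], $|\Lambda(s)|\ge\exp(-|s|^{3/2})$ on arbitrarily large circles about the origin. On these circles, $|\Psi(s)|\le\exp(C|s|^{3/2})$.

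The Phragmén–Lindelöf principle in the two right quadrants shows that $\Psi(s)/(1+s)^{m+1}$ is bounded. Thus $\Psi$ has polynomial growth in the right half-plane. A second application of the principle gives $|\Psi|\le1$ there, contradicting (23). $\square$

**Remark 4.** Theorem 6 concerns the block averages, not the complete vector of ranges in a block. The losses in Theorems 3 and 4 disappear if opening and closing prices are also recorded. Our lower bounds are asymptotic, and their constants can be very small, because $|\kappa(a+i\gamma)|$ decays exponentially in $|\gamma|$.

**Remark 5.** The classical bounds on $\Theta$ place the exponent in Theorem 4 in $[-3/2,-1]$. The zero-free half-plane $\operatorname{Re}s>7/8$ announced in [17] would place it in $[-3/2,-9/8]$. None of our proofs uses that result.

## 4. Conclusions

For a driftless diffusion with unrestricted volatility independent of the driving Brownian motion, neither ranges nor returns dominate. In testing between laws of i.i.d. interval volatilities, either type of data may need nearly the square of the sample size needed by the other, and (5) gives both logarithmic exponents. The loss from using ranges also occurs in estimating small local tail probabilities. For that problem, the better of (12) and the zero estimator is minimax among range-based estimators up to an arbitrarily small power of $\log(1/q)$. Removing the $o(1)$ terms in (5) remains open.
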